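\documentclass[a4paper,leqno]{amsart}

\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,bbm}

\newcommand{\K}[2]{\mathcal{K}\left(#1,#2\right)}
\newcommand{\Kc}[2]{\overline{\K{#1}{#2}}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\lin}{\operatorname{span}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\spr}{\operatorname{spr}}
\newcommand{\1}{\mathbbm{1}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\title[Krylov solvability and a linear Landweber iteration]{Preconditioned Krylov solvability and a linear Landweber iteration in separable Banach spaces}
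\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Krylov solvability, Landweber iteration, preconditioning, regularisation, Banach space, norming subspace, approximation property}
\subjclass[2020]{47A52, 65J10, 65J20, 46B15, 46B28}

\begin{document}

\begin{abstract}
In Hilbert space every solvable problem $Af=g$ with $A$ bounded becomes Krylov solvable on passing to the normal equations. This article constructs a linear substitute for the adjoint in Banach space. For every bounded injective operator $A$ defined on a separable Banach space there is a nuclear operator $B$ such that, for every $g$ in the range of $A$, a subsequence of the iterates $f_{n+1}=f_n+B(g-Af_n)$, $f_0=0$, converges in norm to the solution. In general the subsequence must depend on $g$. If the problem admits any regularisation at all, then $B$ can be chosen so that this iteration, with a least-norm stopping rule in a suitable equivalent norm, is one. No convexity, smoothness, complementation or approximation property is assumed. For an arbitrary bounded operator $A$ on an arbitrary Banach space $X$, we show that some nuclear preconditioner gives Krylov solvability for all data in the range if and only if $X/\ker A$ is separable.
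\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Krylov methods build approximate solutions of a linear equation by applying one fixed linear operator repeatedly to the datum. In infinite dimensions it may happen that no solution can be reached in this way, so that a qualitative question comes before any discussion of speed.

We consider the inverse linear problem
\begin{equation}\label{eq:problem}
Af=g\,,\qquad g\in\ran A\,,
\end{equation}
where $A:X\to Y$ is a bounded operator between complex Banach spaces. Closed unbounded operators are included by taking for $X$ the domain with its graph norm. For an operator $T$ on $X$ and $x\in X$, the \emph{Krylov subspace} is
\[
\K{T}{x}:=\lin\{T^kx\,|\,k\in\N_0\}\,.
\]
When $Y=X$, the problem \eqref{eq:problem} is called \emph{Krylov solvable} if it has a solution in $\Kc{A}{g}$.

This notion has been studied in Hilbert space by Caruso, Michelangeli and Novati \cite{CMN,CM}, and recently in Banach space by Caruso \cite{Caruso}. The last article gives a structural criterion, which presupposes that the closed Krylov subspace is complemented, and spectral criteria, which apply for instance when $0$ lies in the unbounded component of the resolvent set. It also shows that complements need not exist, and that Krylov solvability fails for very simple shifts and diagonal operators.

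In Hilbert space every such failure has the same remedy. One multiplies \eqref{eq:problem} by $B=\tau A^*$, with $\tau>0$ small. The Landweber iterates
\begin{equation}\label{eq:landweber}
f_0(g):=0\,,\qquad f_{n+1}(g):=f_n(g)+B\big(g-Af_n(g)\big)\,,
\end{equation}
which lie in $\K{BA}{Bg}$, then converge to a solution, and stopping them early gives a regularisation method \cite{Landweber,EHN}. In Banach space the adjoint acts between the wrong spaces and this remedy is lost. We therefore ask: \emph{is there always a linear operator $B:Y\to X$, independent of the datum, that can take the place of the adjoint?}

The existing theory avoids this question. Sch\"opfer, Louis and Schuster \cite{SLS} combine $A^*$ with duality mappings, for $X$ smooth and uniformly convex; their iteration is nonlinear and does not stay in a Krylov subspace. Linear iterations are available under resolvent conditions on $A$ (see, for example, \cite{PH}). There is also a well-known obstruction, namely that regularisation by linear maps is tied to the bounded approximation property (see \cite{VP} and Remark~\ref{rem:BAP}). On the other hand, Vinokurov, Petunin and Plichko \cite{VPP} proved that for $X$ separable and $A$ injective, a regularisation by \emph{arbitrary} maps exists precisely when the subspace $A^*Y^*\subset X^*$ is norming.

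We show that the whole gap between linear and arbitrary methods can be absorbed in the choice of the stopping index. Let $X$ be separable and $A$ injective. There is a nuclear $B$ such that, for every $g\in\ran A$, some subsequence of \eqref{eq:landweber} converges to the solution (Theorem~\ref{th:main}). If the problem has any regularisation, then for a suitable $B$ one is obtained by returning the iterate of least norm, in an equivalent norm, from a range of indices determined by the noise level (Theorem~\ref{th:reg}). This covers every injective operator on every separable reflexive space. Finally, without injectivity or separability, a nuclear $B$ for which $\Kc{BA}{Bg}$ contains a solution for every $g\in\ran A$ exists if and only if $X/\ker A$ is separable (Theorem~\ref{th:kernel}). These are existence theorems. The iteration counts that they produce are very large, and we claim neither efficiency nor rates in terms of the noise level.

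The closest earlier work known to us is Terenzi's theorem that every norming M-basis has a block perturbation that is a strong M-basis \cite{Terenzi}, together with Vershynin's simpler proof \cite{Vershynin}. For injective $A$ with $A^*Y^*$ norming, the bare Krylov solvability in Theorem~\ref{th:kernel} could be deduced from that theorem, although it provides no iteration. We borrow from these works the idea of correcting a partial sum by a vector from the next block. Slow rotations of finite-dimensional blocks were used by Aug\'e \cite{Auge}, following H\'ajek and Smith \cite{HS}, to control the orbits of nuclear perturbations of the identity, for a different purpose.

The argument has two parts. Section~\ref{sec:structure} is geometric: it shows that the corrections can be found in the Krylov subspaces of fixed nilpotent matrices. Section~\ref{sec:spectral} states the main results and proves them by a spectral deformation, which turns polynomials in these nilpotent matrices into powers of a single operator.

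\subsection{Notation}~

We write $\mathscr{B}(X,Y)$ for the bounded operators from $X$ to $Y$, $\mathscr{B}(X)$ when $Y=X$, $\1$ for the identity, $\spr$ for the spectral radius, and $U_X$ for the closed unit ball of $X$. An operator is \emph{nuclear} if it has the form $\sum_j y_j^*(\cdot)v_j$ with $\sum_j\|y_j^*\|\|v_j\|<\infty$. A subspace $\Gamma\subset X^*$, not necessarily closed, is \emph{total} if it separates the points of $X$. It is \emph{norming} if
\[
\|x\|_\Gamma:=\sup\{|\gamma(x)|\,|\,\gamma\in\Gamma\,,\ \|\gamma\|\leqslant1\}
\]
is an equivalent norm, and \emph{$1$-norming} if $\|\cdot\|_\Gamma=\|\cdot\|$. The first infinite ordinal is $\omega$.

\section{Structural properties of Krylov subspaces of nilpotent blocks}\label{sec:structure}

Throughout this section $X$ is separable and infinite-dimensional. We first recall a standard substitute for an orthonormal basis.

\begin{definition}
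An \emph{M-basis} of $X$ is a biorthogonal system $(x_i,x_i^*)_{i\in\N}$ such that $\lin\{x_i\}$ is dense in $X$ and $\Gamma_0:=\lin\{x_i^*\}$ is total.
\end{definition}

Given a total subspace $\Gamma\subset X^*$, there is an M-basis with $\Gamma_0\subset\Gamma$, and $\Gamma_0$ can be taken $1$-norming if $\Gamma$ is so. This is Markushevich's construction \cite[Ch.~1]{HMVZ}, applied to a weak$^*$ dense sequence in the unit ball of $\Gamma$.

We fix an M-basis and write $S_n:=\sum_{i\leqslant n}x_i^*(\cdot)x_i$, with $S_0=0$. These projections need not be uniformly bounded. The first lemma compensates for the possibility that $\Gamma_0$ is not norming.

\begin{lemma}\label{lem:ordinal}
There are a countable ordinal $\kappa\geqslant\omega$ and functionals $(\phi_\alpha)_{\alpha<\kappa}$ in $X^*$ with the following properties, where $\Phi_\alpha:=\lin\{\phi_\beta\,|\,\beta<\alpha\}$.
\begin{itemize}
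\item[(i)] The $\phi_\alpha$ with $\alpha<\omega$ are $x_1^*,x_2^*,\dots$
\item[(ii)] If $\omega\leqslant\alpha<\kappa$, then $\phi_\alpha$ is the pointwise limit of a sequence in $\Phi_\alpha$, and $\dist(\phi_\alpha,\Phi_\alpha)>0$.
\item[(iii)] $\Phi_\kappa$ is $1$-norming.
\end{itemize}
If $\Gamma_0$ is $1$-norming, one may take $\kappa=\omega$.
\end{lemma}
\begin{proof}
The last assertion is obvious. Call a family $(\psi_\alpha)$ in $X^*$, indexed by a countable ordinal, \emph{admissible} if each $\psi_\alpha$ is the pointwise limit of a sequence in $\Psi_\alpha:=\Gamma_0+\lin\{\psi_\beta\,|\,\beta<\alpha\}$. The concatenation of a sequence of admissible families is admissible. Hence the functionals that occur in some admissible family form a linear subspace that contains $\Gamma_0$ and is weak$^*$ sequentially closed. By a theorem of Banach, a weak$^*$ sequentially closed subspace of the dual of a separable Banach space is weak$^*$ closed \cite[Th.~1.3]{Ostrovskii}. Being total, our subspace is $X^*$. By concatenation we obtain an admissible family that contains a sequence whose span is $1$-norming.

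Delete every $\psi_\alpha$ that lies in the norm closure $\overline{\Psi_\alpha}$. By transfinite induction, neither the spaces $\overline{\Psi_\alpha}$ nor the closed span of $\Gamma_0$ and the whole family change when they are formed from the surviving members only. So each survivor is still a pointwise limit of a sequence in the span of $\Gamma_0$ and its surviving predecessors, and has positive distance from that span. List $x_1^*,x_2^*,\dots$ first and then the survivors in their order.
\end{proof}

The Krylov subspace $\K{J}{Ju}$ of a nilpotent forward shift $J$ consists of all vectors supported strictly after the first non-zero coordinate of $u$. We therefore need coordinates in which the first non-zero one can be discarded at a bounded cost.

\begin{definition}\label{def:tame}
Fix $n\in\N_0$. A finite, possibly empty, list $h_1,\dots,h_L$ of functionals in $X^*$ that vanish on $\ran S_n$ is \emph{tame} if for every $i$ there is $v_i\in\ker S_n$ such that $h_i(v_i)=1$, $h_l(v_i)=0$ for $l<i$, and
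\begin{equation}\label{eq:tame}
|h_i(x)|\,\|v_i\|\leqslant12\|x\|\quad\text{for all $x\in X$ with }h_1(x)=\dots=h_{i-1}(x)=0\,.
\end{equation}
\end{definition}

\begin{lemma}\label{lem:tame}
Let $\psi\in X^*$ vanish on $\ran S_n$. Every tame list can be extended to a tame list whose span contains $\psi$, by appending finitely many elements of $\C\psi+\lin\{x_i^*\,|\,i>n\}$.
\end{lemma}
\begin{proof}
We may suppose that $\psi$ is not in the span of the given list $h_1,\dots,h_L$ and that $\|\psi\|=1$. Let $W:=\ker S_n\cap\bigcap_l\ker h_l$. Functionals vanishing on $\ran S_n$ are determined by their restrictions to $\ker S_n$, so there is $v\in W$ with $\psi(v)=1$. Fix $r\in\N$ with $2^r\geqslant\|v\|$.

We choose recursively, for $j=1,\dots,r$, functionals $\gamma_j\in\lin\{x_i^*\,|\,i>n\}$ and vectors $e_j\in W\cap\ker\psi$ such that
\[
\|\gamma_j\|=1\,,\qquad\|e_j\|\leqslant4\,,\qquad\gamma_j(v)=0\,,\qquad\gamma_j(e_k)=\delta_{jk}\,.
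\]
At step $j$ the space $Z:=W\cap\ker\psi\cap\bigcap_{k<j}\ker\gamma_k$ has a finite-dimensional annihilator $Z^\perp$. The elements of $\lin\{x_i^*\,|\,i>n\}$ that vanish at $v,e_1,\dots,e_{j-1}$ form an infinite-dimensional space. By Riesz's lemma its unit sphere contains an infinite $\frac34$-separated sequence, whose terms cannot all be within distance $\frac14$ of $Z^\perp$. So one of them, $\gamma_j$, satisfies $\|\gamma_j|_Z\|=\dist(\gamma_j,Z^\perp)>\frac14$, and we can choose $e_j\in Z$.

Put $k_j:=\gamma_j-2^j\psi$ and append $k_1,\dots,k_r,\psi$ in this order. To $k_j$ we assign the vector $e_j$, and to $\psi$ the vector $v':=v+\sum_{j=1}^r2^je_j$. These vectors lie in $W$ and satisfy $k_i(e_j)=\delta_{ij}$, $k_i(v')=0$ and $\psi(v')=1$.

It remains to check \eqref{eq:tame}. If $k_j(x)=0$, then $|\psi(x)|\leqslant2^{-j}\|x\|$, and for $j=0$ this inequality holds for all $x$. Hence $|k_j(x)|\leqslant3\|x\|$ when the predecessors of $k_j$ vanish at $x$, which gives \eqref{eq:tame} for $k_j$. If $k_r(x)=0$, then $|\psi(x)|\|v'\|\leqslant2^{-r}\|x\|\cdot9\cdot2^r$, which gives it for $\psi$.
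\end{proof}

\begin{definition}
An operator $J$ on a space of dimension $2d$ is a \emph{padded shift} if there is a basis $b_1,\dots,b_{2d}$ such that $Jb_i=b_{i+1}$ for $i<d$ and $Jb_i=0$ for $i\geqslant d$.
\end{definition}

The last $d$ basis vectors will only be needed in Lemma~\ref{lem:powers}.

\begin{lemma}\label{lem:block}
Let $n\in\N_0$ and $\psi_1,\dots,\psi_r\in X^*$. For every sufficiently large $d$, with $n':=n+2d$, there is a padded shift $J$ on $G:=\lin\{x_i\,|\,n<i\leqslant n'\}$ with the following property. To every $u\in G$ there corresponds $s\in\{1,\dots,r+1\}$ such that
\begin{itemize}
\item[(i)] $\psi_j(u)=0$ for $j<s$, and
\item[(ii)] if $s\leqslant r$, and $x\in X$ satisfies $(S_{n'}-S_n)x=u$ and $\psi_j(x-S_{n'}x)=0$ for all $j\leqslant s$, then
\[
\|S_nx+w\|\leqslant26\|x\|\quad\text{for some }w\in\K{J}{Ju}\,.
\]
\end{itemize}
\end{lemma}
\begin{proof}
Start from the empty list and apply Lemma~\ref{lem:tame} successively to $\psi_j\circ(\1-S_n)$, $j=1,\dots,r$. This gives a tame list $h_1,\dots,h_L$. We call the functionals appended at step $j$ the \emph{$j$-th group}; it may be empty. Take $d$ so large that all the $x_i^*$ used in these steps have $i\leqslant n+d$. On $\ker S_{n'}$, each member of the $j$-th group then coincides with a multiple of $\psi_j$.

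Consider the finite-rank map $\Theta x:=(S_nx,h_1(x),\dots,h_L(x))$, and give its range the quotient norm. As $\lin\{x_i\}$ is dense, for large $d$ the image of the unit ball of $\ran S_{n+d}$ is a $\frac12$-net of the unit ball of $\ran\Theta$. By successive approximation,
\begin{equation}\label{eq:represent}
\text{for each $x\in X$ there is $x'\in\ran S_{n+d}$ with $\Theta x'=\Theta x$ and $\|x'\|\leqslant2\|x\|$.}
\end{equation}

Applying \eqref{eq:represent} to the vectors $v_i$ of Definition~\ref{def:tame}, we see that $h_1,\dots,h_L$ are linearly independent on $G':=\lin\{x_i\,|\,n<i\leqslant n+d\}$. Choose a basis $b_1,\dots,b_d$ of $G'$ with $h_l(b_i)=\delta_{li}$. Complete it to a basis of $G$ by vectors $b_{d+1},\dots,b_{2d}$ at which all the $h_l$ vanish. Let $J$ be the corresponding padded shift.

Let $u\in G$. If all the $h_l$ vanish at $u$, put $s:=r+1$. Otherwise let $i$ be the least index with $h_i(u)\neq0$, and let $s$ be the number of its group. Since $\psi_j\circ(\1-S_n)$ is in the span of the first $j$ groups, (i) holds.

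Suppose that $s\leqslant r$. The first non-zero coordinate of $u$ in the basis $(b_l)$ is the $i$-th, so
\begin{equation}\label{eq:KJ}
\K{J}{Ju}=\lin\{b_l\,|\,i<l\leqslant d\}=\{w\in G'\,|\,h_1(w)=\dots=h_i(w)=0\}\,.
\end{equation}
If $x$ is as in (ii), then $h_l(x)=h_l(u)$ for $l\leqslant i$. By \eqref{eq:tame}, the vector $\tilde x:=x-h_i(x)v_i$ has norm at most $13\|x\|$. Moreover $S_n\tilde x=S_nx$, and $h_l(\tilde x)=0$ for $l\leqslant i$. Let $x'$ be given by \eqref{eq:represent} for $\tilde x$. Then $w:=x'-S_nx$ belongs to the space \eqref{eq:KJ}, and $\|S_nx+w\|\leqslant26\|x\|$.
\end{proof}

We can now prove the main result of this section. Given integers $0=n_0<n_1<\cdots$, we write
\[
P_m:=S_{n_m}\,,\qquad Q_m:=P_m-P_{m-1}\,,\qquad E_m:=\ran P_m\,,\qquad G_m:=\ran Q_m\,.
\]

\begin{theorem}\label{th:blocks}
There are integers $0=n_0<n_1<\cdots$ and padded shifts $J_m$ on $G_m$ such that the distances
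\[
\Delta_m(f):=\dist\big(f-P_{m-1}f,\ \K{J_m}{J_mQ_mf}\big)
\]
satisfy $\liminf_{m\to\infty}\Delta_m(f)=0$ for every $f\in X$. If $\Gamma_0$ is $1$-norming, they can be chosen so that
\begin{equation}\label{eq:Delta}
\Delta_m(f)\leqslant27\dist(f,E_{m-1})\,,\qquad\forall\,f\in X\,,\ m\in\N\,.
\end{equation}
\end{theorem}
\begin{proof}
Take $(\phi_\alpha)_{\alpha<\kappa}$ from Lemma~\ref{lem:ordinal}, with $\kappa=\omega$ if $\Gamma_0$ is $1$-norming. For each infinite $\alpha<\kappa$ fix a sequence in $\Phi_\alpha$ that converges pointwise to $\phi_\alpha$.

\emph{Construction.} We also choose finite sets of ordinals $\emptyset=D_0\subset D_1\subset\cdots$, all below $\kappa$. Suppose that $n_{m-1}$ and $D_{m-1}$ are known. For each infinite $\alpha\in D_{m-1}$ choose a term $\phi_{\alpha,m}$ of the fixed sequence, of index at least $m$, such that
\begin{equation}\label{eq:shadow}
\|(\phi_\alpha-\phi_{\alpha,m})\circ P_{m-1}\|\leqslant1/m\,.
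\end{equation}
This is possible because $P_{m-1}$ has finite rank. Take $D_m\supset D_{m-1}$ so large that each $\phi_{\alpha,m}$ lies in $\lin\{\phi_\beta\,|\,\beta\in D_m,\ \beta<\alpha\}$, and that
\begin{equation}\label{eq:norms}
\|y\|\leqslant2\sup\big\{|\phi(y)|\,\big|\,\phi\in\lin\{\phi_\alpha\}_{\alpha\in D_m},\ \|\phi\|\leqslant1\big\}\,,\qquad\forall\,y\in E_{m-1}\,.
\end{equation}
Here we use Lemma~\ref{lem:ordinal}(iii) and the compactness of the unit sphere of $E_{m-1}$. Apply Lemma~\ref{lem:block} to $n=n_{m-1}$ and to the $\phi_\alpha$, $\alpha\in D_m$, listed in increasing order of $\alpha$. This gives $n_m:=n'$ and $J_m$. We take $n_m$ so large that the $\phi_\alpha$ with finite $\alpha\in D_m$ are among $x_1^*,\dots,x_{n_m}^*$.

Now fix $f\in X$ and put $t_m:=f-P_mf$. Let $\ell_m\in D_m$ be the ordinal in the position $s$ that Lemma~\ref{lem:block} assigns to $u=Q_mf$; if $s=r+1$, put $\ell_m:=\kappa$. Thus
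\begin{equation}\label{eq:level}
\phi_\alpha(Q_mf)=0\qquad\text{for }\alpha\in D_m\,,\ \alpha<\ell_m\,.
\end{equation}

\emph{Step 1.} Suppose that $\ell_j\geqslant\ell$ for all $j\geqslant m_0$. We claim that for $\alpha\in\bigcup_mD_m$,
\begin{itemize}
\item[(a)] if $\alpha\leqslant\ell$, then $\phi_\alpha(t_m)\to0$;
\item[(b)] if $\alpha<\ell$, $m\geqslant m_0$ and $\alpha\in D_m$, then $\phi_\alpha(t_{m-1})=0$.
\end{itemize}
We use transfinite induction on $\alpha\leqslant\ell$. For finite $\alpha$, (a) holds because $\phi_\alpha(t_m)=0$ for large $m$. For infinite $\alpha$, statement (b) for the smaller ordinals gives $\phi_{\alpha,m}(t_{m-1})=0$ for large $m$. Hence, by pointwise convergence and \eqref{eq:shadow},
\[
\phi_\alpha(t_{m-1})=(\phi_\alpha-\phi_{\alpha,m})(f)-(\phi_\alpha-\phi_{\alpha,m})(P_{m-1}f)\longrightarrow0\,.
\]
This proves (a) for $\alpha$. Under the hypotheses of (b), formula \eqref{eq:level} gives $\phi_\alpha(t_{m-1})=\phi_\alpha(t_j)$ for all $j\geqslant m$. So (b) follows from (a).

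\emph{Step 2.} We claim that there are an infinite set $M\subset\N$ and vectors $c_m\in\ker P_m$, $m\in M$, tending to zero, such that
\begin{equation}\label{eq:tail}
\phi_\alpha(t_m-c_m)=0\qquad\text{for }m\in M\,,\ \alpha\in D_m\,,\ \alpha\leqslant\ell_m\,.
\end{equation}
If $\kappa=\omega$, the choice of $n_m$ allows $M=\N$ and $c_m=0$. In general, consider the non-decreasing sequence of ordinals $\mu_m:=\min_{j\geqslant m}\ell_j$.

If it is not eventually constant, let $M:=\{m\,|\,\mu_m<\mu_{m+1}\}$. For $m\in M$ we have $\ell_m<\mu_{m+1}$. So (b), applied with $\ell=\mu_{m+1}$ and $m_0=m+1$, gives \eqref{eq:tail} with $c_m=0$.

Otherwise $\mu_m=\ell$ for all $m\geqslant m_0$, and $M:=\{m\geqslant m_0\,|\,\ell_m=\ell\}$ is infinite. By (b), for $m\in M$ the vector $t_m$ lies in
\[
Z_m:=\ker P_m\cap\bigcap_{\alpha\in D_m,\,\alpha<\ell}\ker\phi_\alpha\,.
\]
If $\ell=\kappa$ we may take $c_m=0$. The same is true if $\ell<\omega$, by the choice of $n_m$. If $\omega\leqslant\ell<\kappa$, then $Z_m^\perp\subset\Phi_\ell$, whence $\|\phi_\ell|_{Z_m}\|\geqslant\dist(\phi_\ell,\Phi_\ell)>0$. We can therefore choose $c_m\in Z_m$ with
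\[
\phi_\ell(c_m)=\phi_\ell(t_m)\,,\qquad\|c_m\|\leqslant\frac{2|\phi_\ell(t_m)|}{\dist(\phi_\ell,\Phi_\ell)}\,.
\]
Then \eqref{eq:tail} holds, and $c_m\to0$ by (a).

\emph{Step 3.} Let $m\in M$, let $y$ be a point of $E_{m-1}$ nearest to $f$, and put $x:=f-y-c_m$. Then
\[
P_{m-1}x=P_{m-1}f-y\,,\qquad Q_mx=Q_mf\,,\qquad x-P_mx=t_m-c_m\,.
\]
If $\ell_m<\kappa$, then \eqref{eq:tail} and Lemma~\ref{lem:block}(ii) give $w\in\K{J_m}{J_mQ_mf}$ with $\|P_{m-1}x+w\|\leqslant26\|x\|$. If $\ell_m=\kappa$, then by \eqref{eq:level} and \eqref{eq:tail} all the $\phi_\alpha$, $\alpha\in D_m$, vanish at $x-P_{m-1}x$. In that case \eqref{eq:norms} gives the same inequality with $w=0$. In both cases
\[
\Delta_m(f)\leqslant\|f-y\|+\|P_{m-1}x+w\|\leqslant27\dist(f,E_{m-1})+26\|c_m\|\,.
\]
As $\bigcup_mE_m$ is dense, both assertions follow.
\end{proof}

\begin{remark}
No bound on $\|P_m\|$ has been used. The polynomial $p$ for which $w=p(J_m)Q_mf$ depends on $f$, and this is why the theorem does not imply an approximation property for $X$.
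\end{remark}

\section{A spectral construction of the preconditioner}\label{sec:spectral}

We first state the main results for injective operators, with some comments and a consequence. The iterates $f_n(g)$ are those of \eqref{eq:landweber}; they are defined for every $g\in Y$ and depend linearly and continuously on it.

\begin{theorem}\label{th:main}
Let $X$ be a separable infinite-dimensional Banach space, let $Y$ be a Banach space, and let $A\in\mathscr{B}(X,Y)$ be injective. There is a nuclear operator $B:Y\to X$ such that
\begin{equation}\label{eq:liminf}
\liminf_{n\to\infty}\|f_n(Af)-f\|=0\,,\qquad\forall\,f\in X\,.
\end{equation}
In particular, for every $g\in\ran A$ the solution of \eqref{eq:problem} lies in $\Kc{BA}{Bg}$.

If $A^*Y^*$ is norming, then $B$ can be chosen together with integers $1=N_1<N_2<\cdots$, increasing finite-dimensional subspaces $E_m$ with dense union, and a constant $C$, so that
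\begin{equation}\label{eq:window}
\min_{N_m\leqslant n<N_{m+1}}\|f_n(Af)-f\|\leqslant C\big(\dist(f,E_{m-1})+2^{-m}\|f\|\big)
\end{equation}
for all $f\in X$ and $m\in\N$.
\end{theorem}

\begin{remark}\label{rem:BAP}
In general one cannot replace \eqref{eq:liminf} by convergence, even along a subsequence that is independent of $f$. The maps $f\mapsto f_n(Af)$ are nuclear. If a subsequence of them converged strongly to $\1$, then by uniform boundedness $X$ would have the bounded approximation property. There are separable reflexive spaces, even subspaces of $\ell^p$ with $2<p<\infty$, that lack this property \cite{Enflo,Davie}.
\end{remark}

To use \eqref{eq:liminf} one must recognise the good indices without knowing $f$, and in the presence of noise.

\begin{definition}
Let $A\in\mathscr{B}(X,Y)$ be injective. A \emph{regularisation} of \eqref{eq:problem} is a family of maps $\mathcal{M}_\delta:Y\to X$, $\delta>0$, not assumed linear or continuous, such that
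\[
\lim_{\delta\to0}\ \sup\big\{\|\mathcal{M}_\delta(g^\delta)-f\|\,\big|\,\|g^\delta-Af\|\leqslant\delta\big\}=0\,,\qquad\forall\,f\in X\,.
\]
\end{definition}

\begin{theorem}\label{th:reg}
Let $X$, $Y$ and $A$ be as in Theorem~\ref{th:main}. The following are equivalent.
\begin{itemize}
\item[(i)] The problem \eqref{eq:problem} has a regularisation.
\item[(ii)] $A^*Y^*$ is norming.
\item[(iii)] There are a nuclear $B:Y\to X$, an equivalent norm $\|\cdot\|_\circ$ on $X$, and finite intervals $I_\delta\subset\N$, $\delta>0$, such that the following rule is a regularisation, however ties are broken: among the iterates $f_n(g^\delta)$, $n\in I_\delta$, return one of least norm $\|\cdot\|_\circ$.
\end{itemize}
If $X$ is reflexive, these conditions always hold. If $X$ is uniformly convex, one may take for $\|\cdot\|_\circ$ the given norm.
\end{theorem}

\begin{remark}
The equivalence of (i) and (ii) is due to Vinokurov, Petunin and Plichko \cite{VPP}; the new statement is (iii). Let $X$ be one of the spaces in Remark~\ref{rem:BAP}, and let $A$ be injective and nuclear. The argument of that remark shows that no regularisation consists of bounded linear maps. Nevertheless (iii) holds, and its only nonlinear operation is the choice of $n$.
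\end{remark}

The two theorems also determine when Krylov solvability guarantees that some stable method exists. Recall that $X$ is \emph{quasi-reflexive} if $\dim X^{**}/X<\infty$.

\begin{corollary}\label{cor:qr}
For a separable infinite-dimensional Banach space $X$ the following are equivalent.
\begin{itemize}
\item[(i)] $X$ is quasi-reflexive.
\item[(ii)] Theorem~\ref{th:reg}(iii) holds for every Banach space $Y$ and every injective $A\in\mathscr{B}(X,Y)$.
\item[(iii)] Whenever $T\in\mathscr{B}(X)$ is injective and $Tf=g$ is Krylov solvable for all $g\in\ran T$, this problem has a regularisation.
\end{itemize}
\end{corollary}
\begin{proof}
By results of Petunin and of Davis and Lindenstrauss \cite{DL}, $X$ is quasi-reflexive if and only if every total subspace of $X^*$ is norming; see \cite[Th.~2.10]{Ostrovskii}. As $A^*Y^*$ is total for injective $A$, (i) implies (ii). Clearly (ii) implies (iii).

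If (i) fails, let $\Gamma$ be total and not norming, and let $(\gamma_i)$ be a sequence in its unit ball that separates points. Define $A:X\to\ell^2$ by $Ax:=(2^{-i}\gamma_i(x))_i$, take $B$ from Theorem~\ref{th:main}, and put $T:=BA$. Then $f\in\Kc{T}{Tf}$ for all $f$, so in particular $T$ is injective. But $T^*X^*\subset\overline{\Gamma}$ is not norming, and (iii) fails by Theorem~\ref{th:reg}.
\end{proof}

\subsection{Proofs of Theorems~\ref{th:main} and \ref{th:reg}}~

The proofs use two finite-dimensional facts, Lemmas~\ref{lem:finite} and \ref{lem:powers}, which are established independently at the end of this subsection.

\begin{proof}[Proof of Theorem~\ref{th:main}]
The subspace $\Gamma:=A^*Y^*$ is total. If it is norming, we pass to the equivalent norm $\|\cdot\|_\Gamma$, for which it is $1$-norming. Choose an M-basis with $x_i^*=A^*y_i^*$, $y_i^*\in Y^*$, and with $\Gamma_0$ $1$-norming in the norming case. Apply Theorem~\ref{th:blocks}. Then
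\[
Q_m=C_mA\,,\qquad\text{where }C_m:=\sum_{n_{m-1}<i\leqslant n_m}y_i^*(\cdot)x_i:Y\to G_m\,.
\]
Let $\mathcal{P}_m$ be the finite set of polynomials given by Lemma~\ref{lem:finite} for $J_m$, $\varepsilon=2^{-m}$ and $r=r_m:=4(1+\|P_{m-1}\|)+\|Q_m\|$.

We choose recursively integers $1=N_1<N_2<\cdots$ and diagonalisable operators $R_m$ on $G_m$, with $\spr R_m<1$, such that
\begin{itemize}
\item[(a)] $(\1-R_m)C_m$ has nuclear norm at most $2^{-m}$;
\item[(b)] $\|(\1-R_m^n)Q_m\|\leqslant2^{-m}$ for $n\leqslant N_m$;
\item[(c)] for each $p\in\mathcal{P}_m$ there is $n\in[N_m,N_{m+1})$ with $\|(\1-R_m^n-p(J_m))Q_m\|\leqslant2^{-m}$;
\item[(d)] $\|\sum_{j\leqslant m}R_j^nQ_j\|\leqslant2^{-m-1}$ for $n\geqslant N_{m+1}$.
\end{itemize}
Indeed, once $N_m$ is known, (a) and (b) hold whenever $R_m$ is close enough to $\1$. Lemma~\ref{lem:powers} provides such an $R_m$, together with exponents $n\geqslant N_m$ as in (c). We then take $N_{m+1}>N_m$ beyond these exponents and so large that (d) holds, which is possible as $\spr R_j<1$ for $j\leqslant m$.

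Define the nuclear operator
\[
B:=\sum_{m=1}^\infty(\1-R_m)C_m\,,
\]
and put $R:=\1-BA$. From \eqref{eq:landweber} we have $f_n(Af)=(\1-R^n)f$. Moreover $Q_jR=R_jQ_j$ for all $j$, and consequently
\begin{equation}\label{eq:expansion}
\1-R^n=\sum_{j=1}^\infty(\1-R_j^n)Q_j\,.
\end{equation}
To see this, note that the series converges in norm by (b), that the two sides agree after composition on the left with any $Q_j$, and that the $Q_j$ separate points. We estimate the terms with $j<m$ by (d), the term with $j=m$ by (c), and the terms with $j>m$ by (b). It follows that for each $p\in\mathcal{P}_m$ there is $n\in[N_m,N_{m+1})$ with
\begin{equation}\label{eq:mimic}
\|\1-R^n-P_{m-1}-p(J_m)Q_m\|\leqslant3\cdot2^{-m}\,.
\end{equation}

By linearity it suffices to consider $\|f\|=1$. Let $\tilde u_m\in G_m$ be the vector that Lemma~\ref{lem:finite} associates with $u=Q_mf$, and put
\[
e:=\sum_{m=1}^\infty(\tilde u_m-Q_mf)\,,\qquad\tilde f:=f+e\,.
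\]
Then $Q_m\tilde f=\tilde u_m$, $\|\tilde f\|\leqslant2$ and $\|e-P_{m-1}e\|\leqslant2\cdot2^{-m}$. Let $w_m$ be a point of $\K{J_m}{J_m\tilde u_m}$ nearest to $\tilde f-P_{m-1}\tilde f$. Since $\|w_m\|\leqslant2\|\tilde f-P_{m-1}\tilde f\|\leqslant r_m$, there is $p\in\mathcal{P}_m$ with $\|p(J_m)Q_mf-w_m\|\leqslant2^{-m}$. Hence
\[
\|f-P_{m-1}f-p(J_m)Q_mf\|\leqslant\Delta_m(\tilde f)+3\cdot2^{-m}\,,
\]
and by \eqref{eq:mimic}
\[
\min_{N_m\leqslant n<N_{m+1}}\|f_n(Af)-f\|\leqslant\Delta_m(\tilde f)+6\cdot2^{-m}\,.
\]
Theorem~\ref{th:blocks}, applied to $\tilde f$, now gives \eqref{eq:liminf}. In the norming case, \eqref{eq:Delta} bounds the right-hand side by $27\dist(f,E_{m-1})+60\cdot2^{-m}$. Returning to the original norm we obtain \eqref{eq:window}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:reg}]
Obviously (iii) implies (i). We include the known implication from (i) to (ii) for completeness. For $S\subset X$ let $S^\sim:=A^{-1}(\overline{AS})$, a closed set containing $S$. Let $F_k$ be the set of $f\in U_X$ such that $\|\mathcal{M}_\delta(g^\delta)-f\|\leqslant1$ whenever $\delta\leqslant1/k$ and $\|g^\delta-Af\|\leqslant\delta$. These sets cover $U_X$. If $x\in F_k^\sim$, then $\|\mathcal{M}_\delta(Ax)\|\leqslant2$ for all $\delta\leqslant1/k$, whence $\|x\|\leqslant2$. By Baire's theorem some $F_k^\sim$ contains a ball $a+rU_X$, and therefore contains $a+rU_X^\sim$. So $U_X^\sim$ is bounded. By the Hahn--Banach theorem, $U_X^\sim$ is the set of $x$ such that $|y^*(Ax)|\leqslant\|A^*y^*\|$ for all $y^*\in Y^*$. This is the unit ball of $\|\cdot\|_{A^*Y^*}$, which proves (ii).

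Assume (ii). We keep the objects constructed in the preceding proof, and the norm for which $\Gamma_0$ is $1$-norming. Following Kadec's renorming method (see \cite{DJ}), put
\[
d_j(x):=\dist(x,E_j)\,,\qquad\|x\|_\circ:=\sum_{j=0}^\infty2^{-j}d_j(x)\,.
\]
As $E_0=\{0\}$, this is an equivalent norm. We claim that
\begin{equation}\label{eq:kadec}
x_i^*(\xi_k)\to x_i^*(f)\ \ \forall\,i\,,\qquad\limsup_{k\to\infty}\|\xi_k\|_\circ\leqslant\|f\|_\circ\qquad\Longrightarrow\qquad\xi_k\to f\,.
\end{equation}
The norm $\|\cdot\|$ is lower semicontinuous for coordinatewise convergence, because $\Gamma_0$ is $1$-norming. The points of $E_j$ nearest to the $\xi_k$ form a relatively compact set, so $\liminf_kd_j(\xi_k)\geqslant d_j(f)$ for every $j$. By Fatou's lemma and the hypothesis on the norms, it follows that $d_j(\xi_k)\to d_j(f)$ for every $j$. Since $d_j(f)\to0$ as $j\to\infty$, the bounded sequence $(\xi_k)$ is relatively compact. Its only possible cluster point is $f$, which proves \eqref{eq:kadec}.

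Choose $\eta_m\downarrow0$ such that $\|f_n(y)\|\leqslant1/m$ whenever $\|y\|\leqslant\eta_m$ and $n<N_{m+1}$. Let $m(\delta)$ be the largest $m$ with $\delta\leqslant\eta_m$, or $1$ if there is none, and put
\[
I_\delta:=\{n\in\N\,|\,N_{m(\delta)}\leqslant n<N_{m(\delta)+1}\}\,.
\]
Let $\delta_k\to0$ and $\|g_k-Af\|\leqslant\delta_k$, and let $\xi_k=f_{\nu_k}(g_k)$ be an iterate returned by the rule. We must show that $\xi_k\to f$. We have $m(\delta_k)\to\infty$ and
\[
\max_{n\in I_{\delta_k}}\|f_n(g_k)-f_n(Af)\|\longrightarrow0\,.
\]
By \eqref{eq:window} and the minimality of $\xi_k$, we get $\limsup_k\|\xi_k\|_\circ\leqslant\|f\|_\circ$. Also $\nu_k\to\infty$, so for every $j$
\[
Q_j\big(f-f_{\nu_k}(Af)\big)=R_j^{\nu_k}Q_jf\longrightarrow0\,.
\]
Thus $\xi_k\to f$ coordinatewise, and \eqref{eq:kadec} gives (iii).

If $X$ is reflexive, then the total subspace $A^*Y^*$ is norm dense in $X^*$, so (ii) holds. If $X$ is uniformly convex, bounded coordinatewise convergent sequences converge weakly, and so the given norm has property \eqref{eq:kadec}. This is all that we used of $\|\cdot\|_\circ$.
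\end{proof}

\begin{lemma}\label{lem:finite}
Let $J$ be an operator on a finite-dimensional normed space $G$, and let $r,\varepsilon>0$. There is a finite set $\mathcal{P}$ of polynomials vanishing at $0$ with the following property. For each $u\in rU_G$ there is $\tilde u\in G$, with $\|u-\tilde u\|\leqslant\varepsilon$, such that every vector in $\K{J}{J\tilde u}\cap rU_G$ is within $\varepsilon$ of $p(J)u$ for some $p\in\mathcal{P}$.
\end{lemma}
\begin{proof}
For each $\tilde u\in rU_G$ choose finitely many polynomials $p$, vanishing at $0$, such that the vectors $p(J)\tilde u$ form an $\frac\varepsilon2$-net of the compact set $\K{J}{J\tilde u}\cap rU_G$. For $u$ in a neighbourhood of $\tilde u$ we have $\|u-\tilde u\|\leqslant\varepsilon$ and $\|p(J)(u-\tilde u)\|\leqslant\frac\varepsilon2$ for all these $p$. Finitely many such neighbourhoods cover $rU_G$, and we collect the corresponding polynomials.
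\end{proof}

\begin{lemma}\label{lem:powers}
Let $J$ be a padded shift on a normed space $G$, let $\mathcal{P}$ be a finite set of polynomials vanishing at $0$, and let $\varepsilon>0$ and $N\in\N$. There is a diagonalisable operator $R$ on $G$, with $\spr R<1$ and $\|\1-R\|<\varepsilon$, such that for each $p\in\mathcal{P}$
\[
\|\1-R^n-p(J)\|<\varepsilon\quad\text{for some }n\geqslant N\,.
\]
\end{lemma}
\begin{proof}
Let $b_1,\dots,b_{2d}$ be the basis associated with $J$, and put $b_{2d+1}:=b_1$. For $0<t<1$ define a cyclic weighted shift by
\[
Z_tb_i:=b_{i+1}\quad(i<d)\,,\qquad Z_tb_i:=t\,b_{i+1}\quad(d\leqslant i\leqslant2d)\,.
\]
Its characteristic polynomial is $\zeta^{2d}-t^{d+1}$. So it has $2d$ distinct eigenvalues $\zeta_j$, all with $|\zeta_j|^2=t^{1+1/d}$. The operator $Z_t':=t^{1+1/d}Z_t^{-1}$ has the same eigenvectors, with eigenvalues $\overline{\zeta_j}$, and its matrix entries are at most $t^{1/d}$. Therefore
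\[
Z_t\to J\,,\qquad Z_t'\to0\qquad\text{as }t\to0\,.
\]

For $p\in\mathcal{P}$ put $q:=-\sum_{k=1}^dp^k/k$. Then $q(0)=0$, and $\exp q(J)=\1-p(J)$ because $p(J)^d=0$. Let $\bar q$ be the polynomial with the conjugate coefficients. Then
\[
V_p:=\exp\big(q(Z_t)-\bar q(Z_t')\big)\longrightarrow\1-p(J)\qquad\text{as }t\to0\,.
\]
Fix $t$ such that $\|\1-V_p-p(J)\|<\varepsilon$ for all $p\in\mathcal{P}$. In an eigenbasis of $Z_t$, each $V_p$ is diagonal with the unimodular entries $\exp(2i\operatorname{Im}q(\zeta_j))$.

In this basis let $V:=\operatorname{diag}(e^{i\theta_j})$, where the real numbers $\theta_1,\dots,\theta_{2d},2\pi$ are linearly independent over $\mathbb{Q}$ and the $\theta_j$ are so small that $\|\1-V\|<\varepsilon$. By Kronecker's theorem, $\{V^n\,|\,n\geqslant N\}$ is dense in the group of diagonal matrices with unimodular entries. So for each $p$ there is $n_p\geqslant N$ with $\|\1-V^{n_p}-p(J)\|<\varepsilon$. These finitely many strict inequalities persist for $R:=sV$ when $s<1$ is close enough to $1$.
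\end{proof}

\begin{remark}
Theorems~\ref{th:main} and \ref{th:reg} also hold for real Banach spaces. Complex scalars were used only in Lemma~\ref{lem:powers}. If $J$ and the polynomials are real, then the entry of $V_p$ is $1$ at the two real $\zeta_j$, and its entries at conjugate $\zeta_j$ are conjugate. We give $V$ the same symmetry, choosing independent angles for the $\zeta_j$ in the upper half-plane. Then $R$ is real and is diagonalisable over $\C$.
\end{remark}

\subsection{Operators with a kernel and non-separable spaces}~

When $A$ is not injective, it is not enough to lift a preconditioner from $X/\ker A$. The kernel may have no complement, and Krylov vectors may approach the set of solutions without approaching any one solution. A suitable choice of the lifting removes this difficulty. In the next theorem we assert Krylov solvability only, and make no claim about the iterates \eqref{eq:landweber}.

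\begin{theorem}\label{th:kernel}
Let $X$ and $Y$ be arbitrary Banach spaces and let $A\in\mathscr{B}(X,Y)$. The following are equivalent.
\begin{itemize}
\item[(i)] $X/\ker A$ is separable.
\item[(ii)] There is $B\in\mathscr{B}(Y,X)$, with $\ran BA$ separable, such that $\Kc{BA}{Bg}$ contains a solution of $Af=g$ for every $g\in\ran A$.
\item[(iii)] There is a nuclear $B$ as in (ii) with $\ker BA=\ker A$ and $\sigma(BA)\subset[0,\infty)$.
\end{itemize}
\end{theorem}
\begin{proof}
Clearly (iii) implies (ii). Under (ii) the separable space $\overline{\ran BA}$ is mapped onto $X/\ker A$ by the quotient map $\pi$, which gives (i).

Assume (i). Lift a dense sequence of the unit ball of $\widehat X:=X/\ker A$ to a bounded sequence in $X$. By successive approximation, $\pi$ maps its closed span $X_0$ onto $\widehat X$. An operator $B:Y\to X_0$ that satisfies (iii) for $A|_{X_0}$ also satisfies it for $A$, so we may assume that $X$ is separable. If $\widehat X$ is finite-dimensional, take $B$ of finite rank with $ABg=g$ on $\ran A$. Then $BA$ is a projection and $Bg$ is a solution.

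Otherwise apply the proof of Theorem~\ref{th:main} to the induced injective operator $\widehat A:\widehat X\to Y$. List eigenbases of $R_1,R_2,\dots$ as one sequence $(z_j)$ in $\widehat X$. Its biorthogonal functionals span $\Gamma_0$, so they separate points and have the form $\widehat A^*w_j^*$ with $w_j^*\in Y^*$. For $g=Af$ let $S(g):=\{j\,|\,w_j^*(g)\neq0\}$. By \eqref{eq:expansion}, the iterates for $\widehat A$ lie in the closed span of the $z_j$ with $j\in S(g)$. Hence \eqref{eq:liminf} gives
\begin{equation}\label{eq:support}
\pi f\in\overline{\lin}\{z_j\,|\,j\in S(g)\}\,.
\end{equation}

We lift the $z_j$ using Klee's construction of overcomplete sequences \cite{Klee}. Let $(k_i)_{i\geqslant0}$ be dense in the unit ball of $\ker A$, and put $k(t):=\sum_it^ik_i$ for $|t|<1$. Choose $a_j\in X$ with $\pi a_j=z_j$, and define
\[
v_j:=a_j+2^j\|a_j\|\,k\Big(\frac1{j+1}\Big)\,,\qquad B:=\sum_{j=1}^\infty\lambda_jw_j^*(\cdot)v_j\,.
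\]
Here the $\lambda_j>0$ decrease strictly to $0$, so fast that $\sum_j\lambda_j\|w_j^*\|\|v_j\|<\infty$. Since $w_i^*(Av_j)=\delta_{ij}$, we have $w_j^*(ABAx)=\lambda_jw_j^*(Ax)$ for all $x$. So $\ker BA=\ker A$, and every non-zero eigenvalue of the compact operator $BA$ is one of the $\lambda_j$.

For every polynomial $q$,
\[
q(BA)Bg=\sum_jq(\lambda_j)\lambda_jw_j^*(g)v_j\,.
\]
By Weierstrass's theorem, the indicator function of any one $\lambda_j$ is a uniform limit of polynomials on $\{0,\lambda_1,\lambda_2,\dots\}$. Therefore
\[
\Kc{BA}{Bg}=\overline{\lin}\{v_j\,|\,j\in S(g)\}\,.
\]
If $S(g)$ is finite, this space contains the solution $\sum_jw_j^*(g)v_j$.

If $S(g)$ is infinite, let $\phi\in X^*$ annihilate $\Kc{BA}{Bg}$. Then $|\phi(k(\frac1{j+1}))|\leqslant2^{-j}\|\phi\|$ for infinitely many $j$. A non-zero holomorphic function has a zero of at most finite order at the origin, so $\phi\circ k=0$. Thus $\phi$ vanishes on $\ker A$, and $\phi=\widehat\phi\circ\pi$ with $\widehat\phi\in\widehat X^*$. Now $\widehat\phi(z_j)=\phi(v_j)=0$ for $j\in S(g)$, so $\phi(f)=0$ by \eqref{eq:support}. By the Hahn--Banach theorem, $f\in\Kc{BA}{Bg}$.
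\end{proof}

\begin{example}
Let $A$ be multiplication by $(n^{-1/2})_{n\in\N}$ on $\ell^\infty(\N)$. In \cite[Example~2.11]{Caruso} it is shown that the problem with solution $f=(1,1,\dots)$ is not Krylov solvable. As $A$ is compact and injective, $\ran BA$ is separable for every bounded $B$, while $X/\ker A$ is not. By Theorem~\ref{th:kernel}, no bounded preconditioner gives Krylov solvability for all data.

Now restrict $A$ to the separable space $c$ of convergent sequences. The same problem is still not Krylov solvable, since its Krylov subspace lies in $c_0$. However, $A^*c^*$ contains the coordinate functionals and is therefore norming. By Theorems~\ref{th:main} and \ref{th:reg}, a single preconditioner makes the problem Krylov solvable for every datum in the range, and its Landweber iteration with the least-norm rule is a regularisation.
\end{example}

\end{document}
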